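\documentclass[final,5p,twocolumn,times]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{frontmatter}

\title{\LARGE Dead-beat control between steady states under convex constraints:\\
an exact test, and a single-input MPC with horizon $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Model predictive control; dead-beat control; linear systems;
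constrained controllability; active steady-state constraints
\end{keyword}

\begin{abstract}
A set-point on the boundary of the constraints may be unreachable in finite
time, or may need arbitrarily many steps even from nearby steady states.
For discrete-time linear systems with arbitrary convex state and control
constraints, we give a necessary and sufficient condition for dead-beat transfer
between two admissible steady states. It involves only exponential motions, a
ramp, and trajectories of length at most $n+1$, where $n$ is the state
dimension. The transfer problem is therefore decidable for convex semialgebraic
constraints. For controllable single-input systems with closed convex
constraints, we then give a model predictive controller (MPC) with horizon $n$,
one scalar decision variable, no weights and no precomputed terminal set. From
every strictly admissible steady state, it reaches the set-point in finite time
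whenever any admissible control does. Otherwise it attains the best possible
exponential rate. Its settling time is bounded by a polynomial in the minimum
time that depends only on $n$ and on the first optimal value of the MPC.
\end{abstract}

\end{frontmatter}

%==========================================================================
\section{Introduction}

Dead-beat control brings a discrete-time system exactly to its set-point after
finitely many steps. Without constraints, a controllable linear system of
dimension $n$ can be brought there in $n$ steps by linear feedback
\cite{Kalman}. The problem with bounded controls goes back to \cite{Wing}.

Zhu \cite{Zhu} placed dead-beat control of single-input systems in the framework
of model predictive control (MPC); see also \cite{Zhu24}. With horizon $n$, the
terminal equality $x(n|k)=0$ leaves a single control sequence, which is the
linear dead-beat one. Under constraints, \cite{Zhu} uses a terminal cost and a
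terminal set invariant under the dead-beat gain. The constraints there are only
assumed to be convex and to contain the origin. However, the finite-time argument
needs the origin in the interior of the terminal set, and every feasible state
must lie within $2n$ steps of the origin.

Set-points on the boundary of the constraints are common, because optimal
operating points usually make some constraints active. MPC with asymptotic
convergence to such points is studied in \cite{Rao,Pannocchia}. Finite-time
convergence is a different matter. It can be impossible for a controllable plant,
and when it is possible the number of steps is not bounded in terms of $n$, even
locally (Section~\ref{sec:ex}). Two questions arise. When does a dead-beat
control exist? Can an MPC with horizon $n$ still find one?

Spectral answers to the first question are known for positive controls
\cite{Evans} and for convex processes defined on the whole state space
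\cite{AFO,Phat}. State constraints are admitted in \cite{Heemels,Kaba,Eising},
under right invertibility of the constrained output or related domain conditions.
For a single-input plant, right invertibility allows only one constrained output.
Steady states in the interior of the constraints can be joined by moving slowly
through other steady states \cite{Loheac}, but this argument does not reach the
boundary. For general end points, reachability with a polytopic control set is at
least as hard as the Positivity Problem for linear recurrences, whose decidability
is a long-standing question \cite{Fijalkow}. To our knowledge, no exact test for
steady states under general convex constraints has been given.

Both questions are treated here by one idea: move slowly through
\emph{exponential motions}, lowering their rate from $1$ towards $0$.
\textit{Main contributions} are the following.
1) Dead-beat transfer between two admissible steady states is characterized for
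any linear system and any convex constraints, and is decidable for semialgebraic
data (Theorem~\ref{thm:exact}).
2) If the system is controllable and has a strictly admissible steady state, the
test reduces to a Hautus-type condition and an $n$-step condition. It then decides
dead-beat control on the whole interior of the set of states with a bounded
admissible trajectory (Theorem~\ref{thm:hautus}).
3) For controllable single-input systems with closed convex constraints, the
terminal equality of \cite{Zhu} is relaxed to $x(n|k)=\lambda x(n-1|k)$ and
$\lambda$ is minimized. From strictly admissible steady states, this MPC has the
optimal exponential rate and is dead-beat whenever any control is, with an
explicit settling time (Theorems~\ref{thm:rate} and~\ref{thm:deadbeat}).

The MPC is related to reference and parameter governors \cite{Gilbert,Kolmanovsky}
and to MPC with an artificial terminal steady state \cite{Limon,Fagiano}. Here the
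artificial reference is an exponential motion, and its rate is the cost. The role
of exponential motions parallels that of positive real points in the theory of
polynomials with nonnegative coefficients \cite{Polya,EMT}, although those results
are not used.

%==========================================================================
\section{Problem formulation}

Consider the system and constraints
\begin{align}
 &x(k+1)=Ax(k)+Bu(k), \label{eq:sys}\\
 &z(k)=(x(k),u(k))\in\cZ, \label{eq:con}
\end{align}
with $x\in\R^n$ and $u\in\R^m$. The set $\cZ$ is convex and contains the origin,
which is the set-point and may be a boundary point. The case
$\cZ=\mathcal X\times\mathcal U$ is included.

For $z=(x,u)$ write $Ez=x$ and $Fz=Ax+Bu$. A \emph{trajectory} is a sequence with
$Fz(k)=Ez(k+1)$. It is \emph{admissible} if it lies in $\cZ$. The trajectory
$z(0),\dots,z(T-1)$ \emph{steers} $Ez(0)$ to $Fz(T-1)$ in $T$ steps. Let $\cC_T$
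be the set of states that can be admissibly steered to $0$ in $T$ steps, and let
$\cC=\bigcup_T\cC_T$.

A \emph{$\lambda$-mode} is a pair $z$ with $Fz=\lambda Ez$. It generates the
trajectory $\lambda^kz$, $k\ge0$, which is admissible if $z\in\cZ$ and
$0\le\lambda\le1$. A \emph{steady state} is a $1$-mode $\bar z=(\bar x,\bar u)$.
It is admissible if $\bar z\in\cZ$, and \emph{strictly admissible} if
$\bar z\in\inte\cZ$.

The objectives are to decide whether $\bar x\in\cC$ and, if so, to carry out the
transfer by an MPC with horizon $n$.

%==========================================================================
\section{Existence of constrained dead-beat control}

\subsection{Transfer from an admissible steady state}

A transfer may be confined to a face of $\cZ$, so we work in subspaces. Call a
subspace $\cL\subset\R^{n+m}$ \emph{controllable} if $E\cL=F\cL=:\cS$ and any
state in $\cS$ can be steered to any state in $\cS$ in $n$ steps by a trajectory
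in $\cL$. This trajectory can be chosen linear in its two end states. Moreover,
\begin{equation}\label{eq:onto}
 F-\lambda E:\cL\to\cS\quad\text{is onto for every }\lambda\in\R .
\end{equation}
Indeed, a functional on $\cS$ that annihilates the range vanishes along all
trajectories in $\cL$ starting at $0$, and hence on $\cS$.

Let $\bar z\in\cL\cap\cZ$ be a steady state. Put $\cY=\cZ\cap\cL$, and let
$\Omega$ be the interior of $\cY$ relative to $\cL$. Consider these conditions.
\begin{enumerate}
\item[(a)] For each $\lambda\in(0,1)$, some $z\in\Omega$ satisfies
 $Fz=\lambda Ez$.
\item[(b)] Some trajectory $z(0),\dots,z(n)$ in $\cY$ has $z(0)\in\Omega$ and
 $Fz(n)=0$.
\item[(a$'$)] For each $\lambda\in(0,1)$, some $z\in\Omega$ satisfies
 $Ez-\bar x=\lambda(Fz-\bar x)$.
\item[(b$'$)] Some trajectory $z(0),\dots,z(n)$ in $\cY$ has $Ez(0)=\bar x$ and
 $z(n)\in\Omega$.
\item[(c)] Some $z\in\Omega$ and $\tau>0$ satisfy $Fz-Ez=-\tau\bar x$.
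\end{enumerate}
By \emph{reversal} we mean subtracting $\bar z$, reversing time, and exchanging
$E$ with $F$. It turns (a$'$), (b$'$) into (a), (b). The arguments in this
subsection use only that $E$ and $F$ are linear, so they also apply after
reversal.

\begin{lemma}\label{lem:modes}
Let $\cL$ be controllable and let \emph{(a)} and \emph{(b)} hold. If $z\in\Omega$
is a $\lambda$-mode with $0<\lambda<1$, then $Ez$ can be steered to $0$ in $\cY$.
\end{lemma}

\emph{\textbf{Proof}}:
Interiors are taken relative to $\cL$ or $\cS$. Let $\cK=\bigcup_{t>0}t\cY$. This
is a convex cone with $\inte\cK=\bigcup_{t>0}t\Omega$. Let $\cD$ be the cone of
states that can be steered to $0$ in $\cK$. It suffices to show $Ez\in\cD$.
We can then follow $\lambda^kz$ until $k$ is so large that the steering trajectory,
multiplied by $\lambda^k$, lies in $\cY$. Define
\begin{align*}
 \cM&=\{(\lambda,z):0<\lambda<1,\ z\in\inte\cK,\ Fz=\lambda Ez\},\\
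 \cM_0&=\{(\lambda,z)\in\cM: Ez\in\cD\}.
\end{align*}

\emph{$\cM$ is connected.} Its fibres over $(0,1)$ are convex, and are nonempty by
(a). By \eqref{eq:onto}, a $\lambda$-mode becomes a $\lambda'$-mode after a
correction of size $O(|\lambda'-\lambda|)$. So the projection $\cM\to(0,1)$ is an
open surjection with connected fibres.

\emph{$\cM_0$ is open and closed in $\cM$.} Let $(\lambda,z)\in\cM$ with $Ez$ in
the closure of $\cD$. The trajectory $z,\lambda z,\dots,\lambda^{n-1}z$ lies in
$\inte\cK$. By controllability it can be perturbed within $\cK$ to start at any
state near $Ez$ and to end at a point of $\cD$ near $\lambda^nEz$. Hence
$Ez\in\inte\cD$, which gives both properties.

\emph{$\cM_0$ is nonempty.} Write the trajectory in (b) as
$\zeta_n,\dots,\zeta_0$, so that $\zeta_n\in\Omega$. Precede it by a trajectory
$\zeta_{2n},\dots,\zeta_{n+1}$ in $\cL$ that starts at the state $0$. With $J=2n$,
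\begin{equation}\label{eq:zeta}
 F\zeta_0=0,\quad F\zeta_j=E\zeta_{j-1}\ \ (1\le j\le J),\quad E\zeta_J=0 .
\end{equation}
Define
\begin{equation}\label{eq:partial}
 \pi_j=\lambda^{-j}\sum_{i=0}^{j}\lambda^i\zeta_i,\qquad 0\le j\le J.
\end{equation}
By \eqref{eq:zeta}, $\pi_J,\dots,\pi_0$ is a trajectory ending at $0$, and
$F\pi_J=E\pi_{J-1}=\lambda E\pi_J$. For $j<n$ we have $\pi_j\in\cK$. For $j\ge n$
and small $\lambda>0$,
\[
 \lambda^j\pi_j=\sum_{i<n}\lambda^i\zeta_i+\lambda^n\big(\zeta_n+O(\lambda)\big)
 \in\inte\cK .
\]
Thus $(\lambda,\pi_J)\in\cM_0$. It follows that $\cM_0=\cM$.
\hfill$\square$

\begin{theorem}\label{thm:exact}
Let $A$ and $B$ be arbitrary, let $\cZ$ be convex with $0\in\cZ$, and let $\bar z$
be an admissible steady state. Then,
\begin{enumerate}
\item[1)] $\bar x\in\cC$ if and only if some controllable subspace $\cL$
 containing $\bar z$ satisfies \emph{(a), (b), (a$'$), (b$'$)} and \emph{(c)};
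\item[2)] if $A$, $B$, $\bar z$ are rational and $\cZ$ is a semialgebraic set
 described with rational coefficients, it is decidable whether $\bar x\in\cC$.
\end{enumerate}
\end{theorem}

\emph{\textbf{Proof}}:
1) \emph{Necessity.} Take an admissible two-sided trajectory with $z(k)=\bar z$
for $k<0$ and $z(k)=0$ for $k\ge T$. We show that its span $\cL$ has the required
properties.

The differences $z(k)-z(k+1)$ form a finitely supported trajectory that also spans
$\cL$. So $E\cL=F\cL$, and every state in this space can be reached from $0$ and
steered to $0$ in $\cL$. The subspaces of states for which $j$ steps suffice
increase strictly with $j$ until they become constant. Hence $n$ steps suffice in
both cases, and $\cL$ is controllable by superposition.

Let $\mathcal P\subset\cY$ be the convex hull of $z(-1),\dots,z(T)$. Every convex
combination of these points with positive weights lies in $\Omega$. A small
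positive multiple of $\sum_{k<T}\lambda^{-k}z(k)$ is such a combination and is a
$\lambda$-mode, which gives (a). The average of $z(-1),\dots,z(T)$ gives (c), with
$\tau=1/(T+2)$.

For (b), let $\cK$ be the cone generated by $\mathcal P$. Define increasing
sequences of convex cones by
\[
 \cD_0=\{0\},\quad \cK_j=\{z\in\cK:Fz\in\cD_j\},\quad \cD_{j+1}=E\cK_j .
\]
Since $Ez(k)=Fz(k-1)$, we have $E\cK\subset F\cK$ and thus $F\cK_j=\cD_j$. For some
$j\le n$, $\spn\cD_{j+1}=\spn\cD_j$. Choose $z'\in\cK_j$ with $Fz'$ in the relative
interior of $\cD_j$. For each $z\in\cK_{j+1}$, the point $z+tz'$ lies in $\cK_j$
when $t$ is large. Therefore $\spn\cK_{j+1}=\spn\cK_j$, and so
$\spn\cD_{j+2}=\spn\cD_{j+1}$. By induction, $\spn\cK_i$ is constant for $i\ge j$.
Every $z(k)$ lies in some $\cK_i$, so $\cK_n$ spans $\cL$ and contains an interior
point of $\cK$. Scaling down this point and its $n$-step continuation gives (b).
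Reversal gives (a$'$) and (b$'$).

\emph{Sufficiency.} Let $z_c$ and $\tau$ be as in (c). For a large integer $M$ put
$\varepsilon=1/(3+3M\tau)$ and
\[
 r(k)=\varepsilon z_c+\big(\tfrac13+(M-k)\varepsilon\tau\big)\bar z,
 \qquad 0\le k\le M .
\]
This is a trajectory. Each $r(k)$ is a convex combination of $z_c$, $\bar z$ and
$0$, with weight $\varepsilon$ on $z_c$. So $\cY$ contains the ball in $\cL$ of
radius $c\varepsilon$ around $r(k)$, with $c>0$ independent of $k$ and $M$. Also
\[
 r(M)=\tfrac13\bar z+\varepsilon z_c,\qquad
 r(0)-\bar z=-\tfrac13\bar z+\varepsilon(z_c-\bar z).
\]
For $\lambda=1-3\varepsilon\tau$, substitution gives
\begin{align*}
 (F-\lambda E)\,r(M)&=3\varepsilon^2\tau Ez_c,\\
 (E-\lambda F)\,(r(0)-\bar z)&=3\varepsilon^2\tau F(z_c-\bar z).
\end{align*}
By \eqref{eq:onto} at $\lambda=1$, both operators have right inverses that stay
bounded as $\varepsilon\to0$. Hence, for large $M$, there are points
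$z^+=r(M)+O(\varepsilon^2)$ and $z^-=r(0)+O(\varepsilon^2)$ of $\Omega$ with
\[
 Fz^+=\lambda Ez^+,\qquad Ez^--\bar x=\lambda(Fz^--\bar x).
\]
By Lemma~\ref{lem:modes}, $Ez^+$ can be steered to $0$ in $\cY$. By the reversed
lemma, $\bar x$ can be steered to $Fz^-$ in $\cY$. Finally, changing the first $n$
and last $n$ terms of $r(1),\dots,r(M-1)$ by $O(\varepsilon^2)$ gives a trajectory
from $Fz^-$ to $Ez^+$. It lies in $\cY$ for large $M$.

2) Represent $\cL$ as the range of a square matrix of order $n+m$. The condition
in 1) is then a first-order sentence over the reals, which is decidable by
Tarski's theorem \cite{Tarski}.
\hfill$\square$

\subsection{Transfer from a strictly admissible steady state}

Call $\lambda\in(0,1)$ a \emph{blocking rate} if there is $p\ne0$ with
\begin{equation}\label{eq:block}
 p^T(Ax+Bu)\ge\lambda\,p^Tx\qquad\text{for all }(x,u)\in\cZ .
\end{equation}
This is a one-sided form of an uncontrollable eigenvalue. Let $\cV$ be the set of
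states from which a bounded infinite admissible trajectory starts. For compact
$\cZ$, it is the maximal controlled invariant set. Clearly $\cC\subset\cV$.

\begin{theorem}\label{thm:hautus}
Let $(A,B)$ be controllable, let $\cZ$ be convex with $0\in\cZ$, and let $\bar z$
be a strictly admissible steady state. The following are equivalent:
\begin{enumerate}
\item[1)] $\bar x\in\cC$;
\item[2)] $\inte\cV\subset\cC$;
\item[3)] there is no blocking rate, and $Ax+Bu\in\cC_n$ for some
 $(x,u)\in\inte\cZ$.
\end{enumerate}
If $\cZ$ is a polyhedron, the second condition in \emph{3)} can be omitted.
\end{theorem}

\emph{\textbf{Proof}}:
The space $\cL=\R^{n+m}$ is controllable. By \eqref{eq:onto}, the convex set
$(F-\lambda E)\inte\cZ$ is open. By separation, it misses $0$ exactly when
\eqref{eq:block} holds for some $p\neq0$, and then \eqref{eq:block} is strict on
$\inte\cZ$. So 3) is (a) and (b) for this $\cL$. Conditions (a$'$) and (b$'$) hold
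with $z=\bar z$, and (c) holds near $\bar z$ by \eqref{eq:onto}. Thus 3) implies 1).

Assume 1). By controllability, some finitely supported trajectory spans
$\R^{n+m}$. Add a small multiple of it to the transfer, at times when the latter
still rests at $\bar z$. The new transfer is admissible and spans $\R^{n+m}$. The
necessity proof above gives 3).

Since $\bar x\in\inte\cV$ by controllability, 2) implies 1). For the converse,
write $x\in\inte\cV$ as $\bar x+\theta(x'-\bar x)$ with $x'\in\cV$ and
$0<\theta<1$. Let $z'$ be a bounded admissible trajectory from $x'$. The sequence
\[
 \bar z+\theta\max\{1-k/M,0\}\,(z'(k)-\bar z)
\]
keeps a positive distance, independent of $M$, from the complement of $\cZ$. It
violates \eqref{eq:sys} by $O(1/M)$ at each of the first $M$ steps. Cancel each
defect by an $n$-step trajectory of size $O(1/M)$. For large $M$ the sum is
admissible and steers $x$ to $\bar x$. So 1) implies 2).

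Finally, let $\cZ$ be a polyhedron without blocking rates. If $0\in\inte\cZ$, then
3) holds. Otherwise $\cZ$ generates a cone $\cK=\{z:Gz\ge0\}$, where $G$ has
nonzero rows. For each $\lambda\in(0,1)$, the system $Gz\ge\mathbf1$,
$(F-\lambda E)z=0$ has a basic solution. By Cramer's rule, these solutions come
from finitely many rational functions of $\lambda$, and one of them works along a
sequence $\lambda\downarrow0$. Multiply it by the square of a common denominator.
We obtain a polynomial $z(\lambda)=\sum_{j=0}^J\lambda^j\zeta_j$ that satisfies
\eqref{eq:zeta}, and each component of $Gz(\lambda)$ has a positive lowest-order
coefficient. For small $\lambda$, the vectors \eqref{eq:partial} therefore satisfy
$G\pi_j\ge0$ and $G\pi_J>0$. So $\cM_0$ in Lemma~\ref{lem:modes} is nonempty. This
was the only use of (b), and 1) follows.
\hfill$\square$

\begin{remark}
Theorem~\ref{thm:hautus} makes no claim about the boundary of $\cV$. The tests in
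\cite{Heemels,Kaba,Eising} do cover all feasible states, but they need structural
assumptions that are not made here.
\end{remark}

%==========================================================================
\section{Constrained dead-beat MPC}

In this section $m=1$, $(A,B)$ is controllable, and $\cZ$ is closed and convex
with $0\in\cZ$.

\subsection{MPC with a relaxed terminal equality}

At time $k$, set $x(0|k)=x(k)$ and solve
\begin{align}
 &\lambda_k=\min_{\lambda\in[0,1],\;u(0|k),\dots,u(n-1|k)}\lambda,\label{eq:mpc1}\\
 \text{s.t.}~~&x(i+1|k)=Ax(i|k)+Bu(i|k),\quad 0\le i<n,\\
 &(x(i|k),u(i|k))\in\cZ,\quad 0\le i<n,\\
 &x(n|k)=\lambda\,x(n-1|k).\label{eq:mpc2}
\end{align}
The first optimal control is applied.

As in \cite{Zhu}, let $S_n^T$ be the first row of $[A^{n-1}B~\cdots~B]^{-1}$, and
let $K_{db}=S_n^TA^n$ be the dead-beat gain. Put $w(k)=S_n^Tx(k)$. Then
\[
 w(k+j)=S_n^TA^jx(k)\ \ (0\le j<n),
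\]
and $w(k+n)=K_{db}x(k)+u(k)$. These invertible linear relations identify $x(k)$
with $(w(k),\dots,w(k+n-1))$, and $z(k)$ with the \emph{window}
$(w(k),\dots,w(k+n))$. We use these coordinates from now on. The $\lambda$-modes
are the multiples of
\[
 \phi(\lambda)=(1,\lambda,\dots,\lambda^n).
\]

Let $t_k=w(k+n-1)$. Constraint \eqref{eq:mpc2} says that the predicted sequence
continues as $\lambda t_k,\lambda^2t_k,\dots,\lambda^nt_k$. So $\lambda$ determines
the whole plan, whose last window is $t_k\phi(\lambda)$. The minimum in
\eqref{eq:mpc1} is attained when the problem is feasible, because $\cZ$ is closed.
The closed loop is
\begin{equation}\label{eq:loop}
 u(k)=-K_{db}x(k)+\lambda_kS_n^TA^{n-1}x(k),\quad t_{k+1}=\lambda_kt_k .
\end{equation}

\begin{theorem}\label{thm:rate}
Under the assumptions of this section, consider the MPC
\eqref{eq:mpc1}--\eqref{eq:mpc2}.
\begin{enumerate}
\item[1)] If it is feasible initially, it is feasible at all times, and both
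 $\lambda_k$ and $\max_{0\le j<n}|w(k+j)|$ are nonincreasing. In particular, the
 origin is Lyapunov stable on the feasible set.
\item[2)] Let $x(0)=\bar x\ne0$, where $\bar z$ is a strictly admissible steady
 state. Then the MPC is feasible, $\lambda_0<1$, and
 \[
  \lim_{k\to\infty}\lambda_k=\lim_{k\to\infty}\|x(k)\|^{1/k}=\lambda_*,
 \]
 where $\lambda_*$ is the largest blocking rate, or $0$ if there is none. There is
 $c>0$ such that every admissible trajectory from $\bar x$ satisfies
 $\|x(k)\|\ge c\lambda_*^k$.
\end{enumerate}
\end{theorem}

\emph{\textbf{Proof}}:
1) At time $k+1$, the plan with rate $\lambda_k$ consists of the remaining windows
of the previous plan and of $\lambda_kt_k\phi(\lambda_k)$. The latter lies between
$0$ and $t_k\phi(\lambda_k)\in\cZ$, so it is admissible. Hence
$\lambda_{k+1}\le\lambda_k$. The other claim follows from $|t_{k+1}|\le|t_k|$.

2) Rescale $w$ so that $\bar z=\phi(1)$. For $\lambda$ near $1$, all windows of the
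first plan are near $\bar z$, so $\lambda_0<1$.

The set of $\lambda\in[0,1]$ for which \eqref{eq:block} holds with a unit vector
$p$ is closed. The inequality is strict at $\bar z$, that is,
$(1-\lambda)p^T\bar x>0$. So this set excludes $1$, and $\lambda_*$ is well
defined. If $\lambda_*>0$, iterating \eqref{eq:block} gives
$p^Tx(k)\ge\lambda_*^kp^T\bar x>0$ on every admissible trajectory. This proves the
lower bound.

Let $\lambda_\infty=\lim\lambda_k$. By \eqref{eq:loop},
$\|x(k)\|^{1/k}\to\lambda_\infty$, so $\lambda_\infty\ge\lambda_*$. Let $\cK$ be
the cone generated by $\cZ$. For $\lambda\in(\lambda_*,1]$, one of
$\pm\phi(\lambda)$ lies in $\inte\cK$, by the separation argument in
Theorem~\ref{thm:hautus}. Both do only if $\cK=\R^{n+1}$. By connectedness,
$\phi(\lambda)\in\inte\cK$ on this whole interval.

Suppose $\lambda_\infty>\lambda_*$. There is a neighbourhood $O$ of
$\phi(\lambda_\infty)$ with $tO\subset\cZ$ for all small $t\ge0$. The values $w(k)$
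are positive and tend to $0$, and their successive ratios tend to
$\lambda_\infty$. Hence a fixed rate slightly below $\lambda_\infty$ is feasible
for large $k$. This contradicts $\lambda_k\ge\lambda_\infty$.
\hfill$\square$

\subsection{Dead-beat performance}

The next result compares the MPC with an arbitrary admissible transfer. The
controller knows neither this transfer nor its length.

\begin{theorem}\label{thm:deadbeat}
Under the assumptions of this section, suppose that some admissible steady state
$\bar z$ has $0\ne\bar x\in\cC_T$. Consider the MPC
\eqref{eq:mpc1}--\eqref{eq:mpc2}. Then,
\begin{enumerate}
\item[1)] the closed loop reaches the origin in finite time, and stays there, from
 every feasible state with $\lambda_0<1$, and in particular from every strictly
 admissible steady state;
\item[2)] if $x(0)=\bar x$ and $\lambda_0<1$, then $x(k)=0$ for all
 \begin{equation}\label{eq:time}
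  k\ge n+8n(2T)^{n+1}\Big(\frac{3}{1-\lambda_0}+19T\Big);
 \end{equation}
\item[3)] if $x(0)=\bar x$ and $\bar z+\eta(\bar z-\cZ)\subset\cZ$ for some
 $\eta\in(0,1]$, then $x(k)=0$ for all $k\ge87\,n^2(2T)^{2n+2}/\eta$.
\end{enumerate}
\end{theorem}

\emph{\textbf{Proof}}:
Rescale $w$ so that $\bar z=\phi(1)$. The given transfer is a two-sided sequence
$v$ with all windows in $\cZ$ and
\[
 v(j)=1\ \ (j\le n-1),\qquad v(j)=0\ \ (j\ge T).
\]
In particular $T\ge n$. The difference $d(j)=v(j)-v(j+1)$ is supported on
$n-1\le j\le T-1$.

We use an elementary inequality for the sum $\|\cdot\|_1$ of absolute coefficients
of a polynomial. If $\deg f\le n$ and $\deg h\le T-n$, then
\begin{equation}\label{eq:poly}
 \|f\|_1\|h\|_1\le(2T)^n\|fh\|_1 .
\end{equation}
Indeed, synthetic division bounds each coefficient of a polynomial $q$ by
$\|(s-\alpha)q\|_1/\max\{1,|\alpha|\}$. If $\deg q<T$, this gives
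$(1+|\alpha|)\|q\|_1\le2T\|(s-\alpha)q\|_1$. Apply this once for each complex root
$\alpha$ of $f$.

\emph{Step 1: a sufficient condition for progress.}
Suppose $|t_k|\le1$ and $\lambda:=\lambda_k\in(0,1)$, and let $\mu\in[0,\lambda]$.
Then $\lambda_{k+T+1}\le\mu$, provided that $\cZ$ contains every
$g=(g_0,\dots,g_n)$ with
\begin{equation}\label{eq:g}
\begin{aligned}
 &g_0=\gamma t_k,&&0\le\gamma\le\lambda^{T-n+2},\\
 &g_{j+1}=\rho_jg_j,&&\mu\le\rho_j\le\lambda .
\end{aligned}
\end{equation}
Indeed, if $\lambda_{k+T+1}>\mu$, then $\lambda_k,\dots,\lambda_{k+T}$ lie in
$[\mu,\lambda]$. All windows of the plan with rate $\mu$ at time $k+T+1$ then have
the form \eqref{eq:g}. So that plan is feasible, a contradiction.

\emph{Step 2: progress at every rate.}
Put $a=1/(8n(2T)^n)$. In the setting of Step~1, we claim
\begin{equation}\label{eq:progress}
 \lambda_{k+T+1}\le\lambda(1-\delta),\qquad\delta=a(1-\lambda)^2 .
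\end{equation}
The set $\cZ$ is an intersection of half-spaces $\beta^Tz\ge-b$ with $b\ge0$. Fix
one, and write
\begin{align*}
 &\beta(\lambda)=\textstyle\sum_{j=0}^n\beta_j\lambda^j,&
 &|\beta|_\lambda=\textstyle\sum_{j=0}^n|\beta_j|\lambda^j,\\
 &y(i)=\textstyle\sum_{j=0}^n\beta_jv(i+j),&
 &\|f\|_\lambda=\textstyle\sum_{i\in\mathbb Z}\lambda^{-i}|f(i)| .
\end{align*}
We have $|y(i)|\le y(i)+2b$ for all $i$, and $y(i)=0$ for $i\ge T$. Also
$\sum_i\lambda^{-i}y(i)=\beta(\lambda)\sum_i\lambda^{-i}v(i)$, and
$\sum_{i<T}\lambda^{-i}\le\lambda^{n-T}\|v\|_\lambda$. Therefore
\[
 \|y\|_\lambda\le\big(|\beta(\lambda)|+2b\lambda^{n-T}\big)\|v\|_\lambda .
\]
On the other hand, $v(i)=\sum_{j\ge i}d(j)$ gives
$(1-\lambda)\|v\|_\lambda\le\|d\|_\lambda$. Moreover,
$y(i)-y(i+1)=\sum_j\beta_jd(i+j)$. Apply \eqref{eq:poly} to the coefficients
$\beta_j\lambda^j$ and to the coefficients $\lambda^{-i}d(i)$ in reverse order.
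This gives $|\beta|_\lambda\|d\|_\lambda\le2(2T)^n\|y\|_\lambda$. Combining the
three estimates,
\begin{equation}\label{eq:margin}
 (1-\lambda)|\beta|_\lambda\le2(2T)^n\big(|\beta(\lambda)|+2b\lambda^{n-T}\big).
\end{equation}

Let $g$ satisfy \eqref{eq:g} with $\mu=\lambda(1-\delta)$, and put
$\sigma=g_0\beta(\lambda)+b$. Since $t_k\phi(\lambda)\in\cZ$ and
$\gamma\le\lambda$, we have $\sigma\ge(1-\lambda)b\ge0$. Also
$|g_0\beta(\lambda)|\le\sigma+b$ and $|g_0|\lambda^{n-T}\le1$. So
\eqref{eq:margin} yields
\[
 |g_0|\,|\beta|_\lambda\le\frac{2(2T)^n(\sigma+3b)}{1-\lambda}
 \le\frac{8(2T)^n\sigma}{(1-\lambda)^2}=\frac{\sigma}{n\delta}.
\]
As $|g_j-g_0\lambda^j|\le n\delta|g_0|\lambda^j$, it follows that
\[
 \beta^Tg+b\ge\sigma-n\delta|g_0|\,|\beta|_\lambda\ge0 .
\]
Thus $g\in\cZ$, and Step~1 proves \eqref{eq:progress}.

\emph{Step 3: jumps.}
Estimate \eqref{eq:progress} alone never gives $\lambda_k=0$. We now show that the
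rate jumps across all but a bounded range of scales.

For $0<r<1$, the maximum of $|v(j)|r^{-j}$ over $j\in\mathbb Z$ is attained in
$n-1\le j\le T-1$. Its logarithm is convex and piecewise affine in $\ln r$. So
there are $1=r_0>r_1>\dots>r_q=0$, with $q\le T$, such that a single index $\nu$
attains the maximum on each interval $(r_{i+1},r_i)$. For that index and all
$j\ge1$,
\begin{equation}\label{eq:dom}
 |v(\nu+j)|\le r_{i+1}^{\,j}|v(\nu)|,\qquad |v(\nu-j)|\le r_i^{-j}|v(\nu)| .
\end{equation}
In the setting of Step~1, we claim
\begin{equation}\label{eq:jump}
 9r_{i+1}<\lambda<r_i/9\quad\Longrightarrow\quad\lambda_{k+T+1}\le9r_{i+1}.
\end{equation}

Put $\mu=9r_{i+1}$. From $v(n-1)=1$ and \eqref{eq:dom}, we get
$|v(\nu)|\ge\lambda^{T-n}$. Let $I+R$ be the matrix with entries
$v(\nu+j-l)/v(\nu)$, $0\le j,l\le n$. Its columns are windows of $v$ divided by
$v(\nu)$. The diagonal of $R$ is zero, and \eqref{eq:dom} gives
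\[
 |R_{jl}|\le(\mu/9)^{j-l}\ \ (l<j),\qquad |R_{jl}|\le(9\lambda)^{j-l}\ \ (l>j).
\]
Suppose that a vector $h\ge0$ satisfies
\begin{equation}\label{eq:h}
 \mu^{j-l}h_l\le2h_j\ \ (l<j),\qquad \lambda^{j-l}h_l\le2h_j\ \ (l>j).
\end{equation}
Then $|R|h\le4h\sum_{j\ge1}9^{-j}=h/2$ entrywise. The series
$c=\sum_{j\ge0}(-R)^jh$ converges, and satisfies $(I+R)c=h$ and $0\le c\le2h$.
Hence $\sgn(v(\nu))\,h$ is a nonnegative combination of points of $\cZ$, with total
weight at most $2\|h\|_1/|v(\nu)|$.

Let $g$ satisfy \eqref{eq:g}, and let $|g|$ be its entrywise absolute value. If
$g_0v(\nu)\ge0$, take $h=|g|$, so that $g=\sgn(v(\nu))\,h$. If $g_0v(\nu)<0$, take
$h=2|g_0|\phi(\lambda)-|g|$. Then $|g_0|\lambda^j\le h_j\le2|g_0|\lambda^j$ and
\[
 g=2\gamma\cdot t_k\phi(\lambda)+\sgn(v(\nu))\,h .
\]
In both cases \eqref{eq:h} holds, and $\|h\|_1\le\frac94\lambda^{T-n+2}$ because
$\lambda<1/9$. So $g$ is a nonnegative combination of points of $\cZ$ with total
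weight at most $2\lambda^2+\frac92\lambda^2<1$. Since $0\in\cZ$, we conclude
$g\in\cZ$. Step~1 proves \eqref{eq:jump}.

\emph{Step 4: counting.}
Assume $|t_0|\le1$ and $\lambda_0<1$. Divide time into blocks of length
$T+1\le2T$. We count the blocks whose initial rate $\lambda$ is positive.

If $\lambda\ge1/2$, then \eqref{eq:progress} lowers $1/(1-\lambda)$ by at least
$a/3$ over the block. Since $1/(1-\lambda)\ge2$, there are at most
$3/(a(1-\lambda_0))$ such blocks.

If $\lambda<1/2$, then \eqref{eq:progress} multiplies the rate by at most $1-a/4$.
So at most $1+(4/a)\ln81\le18/a$ such blocks start in each interval
$[r_i/9,9r_i]$, $0\le i<q$. Every other positive rate lies in an interval
$(9r_{i+1},r_i/9)$. By \eqref{eq:jump}, at most one block starts in each of these.

In total there are at most $(3/(1-\lambda_0)+19T)/a$ blocks. After them
$\lambda_k=0$, and $n$ steps later the state is zero and remains so. This proves
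2). For 1), apply the count from the first time at which $|t_k|\le1$, which is
finite because $|t_k|\le\lambda_0^k|t_0|$.

\emph{Step 5: proof of 3).}
Take a half-space as in Step~2, and put $\sigma=\beta(1)+b\ge0$. The hypothesis
gives $-\sigma\le y(i)-\beta(1)\le\sigma/\eta$. Thus
$|y(i)-y(i+1)|\le2\sigma/\eta$, and at most $T+1$ of these differences are nonzero.
As $\|d\|_1\ge1$, \eqref{eq:poly} gives $\|\beta\|_1\le2(2T)^{n+1}\sigma/\eta$.

The windows of the first plan with rate $\lambda$ differ from $\bar z$ by at most
$n(1-\lambda)$ in each entry. So the plan is feasible when
$1-\lambda=\eta/(2n(2T)^{n+1})$, and $1-\lambda_0$ is at least this value.
Substituting in \eqref{eq:time} and using $19T\le\frac{19}{4}(2T)^{n+1}$ proves 3).
\hfill$\square$

\begin{remark}
A suitable $\eta$ exists whenever $\cZ$ is bounded and $\bar z$ is strictly
admissible. If $\cZ$ is symmetric about $\bar z$, then $\eta=1$. In that case the
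settling time is bounded in terms of $n$ and the minimum time alone, for every
plant and every reachable set-point.
\end{remark}

\begin{remark}
The MPC is not time-optimal in general, and an exponent proportional to $n$ cannot
be avoided for it. Let $u=\Delta^nw$ with $|u|\le1$, where $\Delta$ is the forward
difference, and start at the level $H=(\ell/2)^n$ for an integer $\ell\ge1$. Here
$\eta=1$. Smoothing a step by $n$ moving averages of length $\ell$ gives an
admissible transfer with $T=n\ell$. For the MPC, the plans with rates
$\lambda_{k-1}$ and $\lambda_k$ are both feasible at time $k$, where
$\lambda_{-1}=1$. So $t_k(\lambda_{k-1}-\lambda_k)\le2$, which gives
$t_k-t_{k+1}\le2(k+1)$ and $t_k\ge H-k(k+1)$. The MPC therefore needs at least
$(T/2n)^{n/2}-1$ steps.
\end{remark}

%==========================================================================
\section{Numerical examples}\label{sec:ex}

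The three examples are computed in closed form. They show finite-time,
exponential and superexponential convergence.

\subsection{Dead-beat transfer that needs many steps}

For $0<\theta<\pi/2$, let
\[
 A=\begin{bmatrix}0&1\\-1&2\cos\theta\end{bmatrix},\quad
 B=\begin{bmatrix}0\\1\end{bmatrix},\quad x_1,x_2,u\ge0 .
\]
Three constraints are active at the set-point. Each $\bar x=(\bar w,\bar w)$ with
$\bar w>0$ belongs to a strictly admissible steady state.

The variable $\xi=x_2-e^{-\mathrm i\theta}x_1$ satisfies
$\xi(k+1)=e^{\mathrm i\theta}\xi(k)+u(k)$. A transfer in $T$ steps requires
$-\xi(0)=\sum_{k=1}^Te^{-\mathrm ik\theta}u(k-1)$. The argument of $-\xi(0)$ is
$-(\pi+\theta)/2$, so
\[
 T\ge T_*=\big\lceil\pi/(2\theta)+1/2\big\rceil
\]
however small $\bar w$ is.

The proposed MPC has horizon $2$. It gives
$\lambda_k=\max\{0,2\cos\theta-1/\lambda_{k-1}\}$, with $\lambda_{-1}=1$, until the
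rate is zero. Hence
\[
 x_1(k)=\bar w\,\frac{\cos((k-\frac12)\theta)}{\cos(\theta/2)}\qquad(k<T_*),
\]
and $x(k)=0$ for $k\ge T_*$, which is time-optimal. For $\theta=\pi/20$ this takes
$11$ steps. The scheme of \cite{Zhu} requires $\bar x\in\cC_4$, so it is infeasible
for every $\bar w>0$.

\subsection{A blocking rate}

The third-order plant in \cite{Zhu} has eigenvalues $1.1$, $0.95$ and $1.2$, and
the constraint $|u|\le6$. Take as set-point the steady state with $u=6$, and shift
it to the origin. The control component of a $\lambda$-mode is proportional to
$\det(\lambda I-A)$, so $0.95$ is the only blocking rate. From a strictly
admissible steady state no control is dead-beat. By Theorem~\ref{thm:rate}, the MPC
attains the optimal rate $0.95$.

\subsection{A curved constraint}

Let $x_1(k+1)=x_2(k)$ and $x_2(k+1)=u(k)$, with $x_2\ge x_1^2$ and $|u|\le1$. Start
at $\bar x=(1/2,1/2)$. The mode $t\phi(\lambda)$ lies in $\inte\cZ$ for
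$0<t<\lambda<1$, so there is no blocking rate. Nevertheless $x_2(k+1)\ge x_2(k)^2$
on every admissible trajectory, and the origin cannot be reached. The $n$-step
condition in Theorem~\ref{thm:hautus} therefore cannot be dropped for general
convex sets. The MPC gives $x_2(k)=2^{-2^k}$, the smallest admissible value at
every time.

%==========================================================================
\section{Conclusion}

Dead-beat transfer between admissible steady states of a linear system has been
characterized under arbitrary convex constraints, and shown to be decidable for
semialgebraic data. For controllable single-input systems with closed convex
constraints, the horizon $n$ remains sufficient when the set-point lies on the
boundary. Minimizing one scalar in a relaxed terminal equality gives finite-time
convergence from every strictly admissible steady state from which it is possible,
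and the optimal exponential rate from the others. A comparable tuning-free MPC for
several inputs, or for all initial steady states on the boundary, is not provided
here.

\end{document}
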